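# ON THE CONTINUOUS PASSAGE FROM APPROXIMATE TO EXACT SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

### 1. Introduction.

Let $X$ be a real Banach space with dual $X^*$, and let $\Gamma(X)$ be the set of lower semi-continuous convex functions on $X$ with values in $]-\infty,+\infty]$ which are not identically $+\infty$. Unless otherwise stated, all topological notions refer to the norms. For $f\in\Gamma(X)$, with conjugate $f^*$, we put

$$e(x,y)=f(x)+f^*(y)-\langle x,y\rangle,\qquad x\in X,\ y\in X^* .$$

This function is non-negative and lower semi-continuous. The points $y$ with $e(x,y)\le\varepsilon$ are the *$\varepsilon$-subgradients* of $f$ at $x$, and they form the set $\partial_\varepsilon f(x)$. For $\varepsilon=0$ we obtain the set $\partial f(x)$ of *exact subgradients*. The graph of $\partial f$ is the closed set

$$G(f)=\{(x,y)\in X\times X^*\mid e(x,y)=0\}.$$

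Exact subgradients may be too scarce to carry a calculus. A. Brøndsted [4] showed that those of two functions at a point do not determine those of their supremum, and that approximate subgradients repair the defect. His theorem holds in any dual pair. In particular, let $Y$ be a subspace of $X^*$ separating the points of $X$, and let $f_1,f_2\in\Gamma(X)$ be $\sigma(X,Y)$-lower semi-continuous with $f_1(x_0)=f_2(x_0)<+\infty$. Then

$$Y\cap\partial(\sup(f_1,f_2))(x_0)=\bigcap_{\varepsilon>0}\operatorname{clconv}\big(Y\cap(\partial_\varepsilon f_1(x_0)\cup\partial_\varepsilon f_2(x_0))\big),\tag{1}$$

the closure being taken in $\sigma(Y,X)$. For extensions to arbitrary families, see [12] and [6].

When $Y=X^*$, one can return from such formulas to exact subgradients, cf. [20]. The tool is the theorem of Brøndsted and R. T. Rockafellar [5], which grew out of that of E. Bishop and R. R. Phelps [2]: if $y\in\partial_\varepsilon f(x)$ and $\varepsilon\le\alpha\beta$, where $\alpha,\beta>0$, then some $(\bar x,\bar y)\in G(f)$ satisfies

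$$\|\bar x-x\|\le\alpha,\qquad\|\bar y-y\|\le\beta.\tag{2}$$

This return is made one point at a time, and much is lost on the way. It need not preserve even one linear condition on $y$, so it does not apply to (1) when $Y$ is a hyperplane. Nor does it describe the shape of $G(f)$. Approximate subgradients can be averaged, whereas exact ones cannot. Indeed, M. Martín [16] has constructed a space in which no functional strictly between two linearly independent norm-attaining functionals attains its norm. We therefore ask whether $(\bar x,\bar y)$ can be chosen as a *continuous* function of the data.

In Hilbert space, G. J. Minty's theorem [18] parametrizes $G(f)$ homeomorphically by $X$. After renorming, his result extends to reflexive spaces, but it rests on the existence of proximal points. Beyond reflexivity, C. A. De Bernardi and L. Veselý [8] proved that, in dimension at least two, the support points of a bounded closed convex set form a pathwise connected set, and that its normalized support functionals are uncountable in number. Veselý [22], modifying a parametric variational principle of P. G. Georgiev [11], proved that the domain of $\partial f$ is pathwise connected. He obtained the same for the range when $X$ has an equivalent Fréchet smooth norm. De Bernardi [7] established higher connectedness properties, with additional hypotheses in the cases of the range and the graph. Smoothness excludes such spaces as $\ell^1$, $L^1[0,1]$ and $C[0,1]$. For a general Banach space we have not found even the connectedness of the range in the literature.

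Our main result states that in every Banach space, as soon as $\varepsilon<\alpha\beta$, the pair in (2) can be chosen to depend continuously on all the data. The function $f$ may also vary, in a sense made precise in section 2. This has the following consequences.

(a) In every Banach space, the graph, the domain and the range of $\partial f$ are absolute retracts. In particular they are contractible and locally contractible.

(b) The support functionals of a non-empty bounded closed convex set are dense in every closed affine subspace of finite codimension in $X^*$. Those of norm one form a set homotopy equivalent to the unit sphere of $X^*$.

(c) Formula (1) can be written with exact subgradients when $Y$ is closed and of finite codimension, provided that the functions satisfy a relative interior condition. Coercive functions satisfy this condition, and it cannot be omitted.

(d) If $X$ is an Asplund space, then $G(f)$ is homeomorphic to $X$. Thus the topological content of Minty's theorem does not depend on reflexivity.

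The proof uses no variational principle. It starts from the way in which M. Marques Alves and B. F. Svaiter [15] obtain estimates of the type (2) by repeated use of Fenchel duality; see also S. Simons [19]. The point is that each step of this procedure only asks for an approximate solution of a problem which is jointly convex in the point and the subgradient. Such solutions can be patched together, as in E. Michael's proof of his selection theorem [17].

### 2. Main result.

We give $Z=X\times X^*$ the norm $\|(x,y)\|=\max(\|x\|,\|y\|)$. For $\lambda>0$ we put

$$q(x,y)=\langle x,y\rangle,\qquad N_\lambda(x,y)=\frac{\|x\|^2}{2\lambda}+\frac{\lambda\|y\|^2}{2}+\langle x,y\rangle .$$

Note that

$$N_\lambda(x,y)\ge\tfrac12\big(\lambda^{-1/2}\|x\|-\lambda^{1/2}\|y\|\big)^2\ge0.\tag{3}$$

Since $e+q$ is convex and $q$ is a quadratic form, we have

$$e((1-s)z+sw)\le(1-s)e(z)+s\,e(w)+s(1-s)\,q(w-z)\tag{4}$$

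for $z,w\in Z$ and $0<s<1$. The left side is non-negative. Dividing by $s(1-s)$ and taking the infimum over $s$, we get

$$q(w-z)\ge-\big(e(z)^{1/2}+e(w)^{1/2}\big)^2.\tag{5}$$

Let $T$ be a metrizable space. A set-valued map on $T$ is *lower semi-continuous* if, for each open set $V$, the points whose value meets $V$ form an open set. Michael's theorem [17] states that such a map has a continuous selection if its values are non-empty closed convex subsets of a Banach space. The value of the selection at one point may be prescribed.

We call a family $(f_t)_{t\in T}$ in $\Gamma(X)$ *continuous* if the maps $t\mapsto\operatorname{epi}f_t$ and $t\mapsto\operatorname{epi}f_t^*$ are both lower semi-continuous. Every constant family is continuous. We write $e_t$ for the function $e$ belonging to $f_t$.

LEMMA 1. *Let $(f_t)_{t\in T}$ be a continuous family, and let $z=(x,y):T\to Z$ and $\lambda,\eta:T\to\,]0,+\infty[$ be continuous. Then there is a continuous map $w=(u,v):T\to Z$ such that, for all $t$,*

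$$e_t(w(t))+N_{\lambda(t)}(w(t)-z(t))<\eta(t).\tag{6}$$

*At each point $t$ where $e_t(z(t))\le\varepsilon$, any such map satisfies*

$$\max\big(\lambda^{-1/2}\|u-x\|,\ \lambda^{1/2}\|v-y\|\big)\le\varepsilon^{1/2}+3\eta^{1/2}.\tag{7}$$

PROOF. We first fix $t$ and drop it from the notation. In the sum $e(w)+N_\lambda(w-z)$ the terms $\langle u,v\rangle$ cancel, and what remains is

$$\Big[f(u)-\langle u,y\rangle+\frac{\|u-x\|^2}{2\lambda}\Big]+\Big[f^*(v)+\langle x,y-v\rangle+\frac{\lambda\|v-y\|^2}{2}\Big].\tag{8}$$

Put $g(u)=-\langle u,y\rangle+\|u-x\|^2/(2\lambda)$. The two brackets are then $f(u)+g(u)$ and $f^*(v)+g^*(-v)$. As $g$ is convex and continuous, Fenchel's duality theorem shows that the infimum of (8) over $(u,v)\in Z$ is $0$.

Now let $t$ vary, and put $H(t)=\operatorname{epi}f_t\times\operatorname{epi}f_t^*$. For $p=(u,r,v,s)$, let $F(t,p)$ be the expression (8) with the numbers $r$ and $s$ in place of $f(u)$ and $f^*(v)$. Then $F$ is continuous, and it is convex in $p$.

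For each $t_0\in T$ we have found a point $p_0\in H(t_0)$ with $F(t_0,p_0)<\eta(t_0)$. By Michael's theorem, $H$ has a continuous selection $p$ with $p(t_0)=p_0$. (For a constant family, take $p$ constant.) The inequality $F(t,p(t))<\eta(t)$ holds in a neighbourhood of $t_0$. We combine these selections by a locally finite partition of unity subordinate to the neighbourhoods. By convexity, the result is a continuous selection of $H$ which satisfies the inequality on all of $T$. Its components $u$ and $v$ satisfy (6).

To prove (7), denote the two numbers on its left side by $A$ and $B$. Both terms in (6) are less than $\eta$. Hence (3) gives $(A-B)^2\le2\eta$, and (5) gives

$$\tfrac12(A^2+B^2)=N_\lambda(w-z)-q(w-z)\le\eta+(\varepsilon^{1/2}+\eta^{1/2})^2 .$$

Therefore

$$\max(A,B)\le\big(\tfrac12(A^2+B^2)\big)^{1/2}+\tfrac12|A-B|\le\varepsilon^{1/2}+3\eta^{1/2}.$$

The main result is obtained by iterating the lemma.

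THEOREM 1. *Let $X$ be a Banach space, $T$ a metrizable space, and $(f_t)_{t\in T}$ a continuous family in $\Gamma(X)$. Let $x:T\to X$, $y:T\to X^*$ and $\varepsilon,\alpha,\beta:T\to[0,+\infty[$ be continuous. Suppose that for every $t$*

$$y(t)\in\partial_{\varepsilon(t)}f_t(x(t)),$$

*and that either $\varepsilon(t)<\alpha(t)\beta(t)$ or $\varepsilon(t)=\alpha(t)=\beta(t)=0$. Then there are continuous maps $\bar x:T\to X$ and $\bar y:T\to X^*$ such that, for every $t$,*

$$\bar y(t)\in\partial f_t(\bar x(t)),\qquad\|\bar x(t)-x(t)\|\le\alpha(t),\qquad\|\bar y(t)-y(t)\|\le\beta(t).$$

PROOF. Let $T_0$ be the open set where $\varepsilon<\alpha\beta$. On $T_0$ we define positive continuous functions by

$$\lambda=\alpha/\beta,\qquad\eta_n^{1/2}=2^{-n-2}\big((\alpha\beta)^{1/2}-\varepsilon^{1/2}\big),\quad n\ge1 .$$

Put $z_0=(x_0,y_0)=(x,y)$. Lemma 1 gives, successively, continuous maps $z_n=(x_n,y_n):T_0\to Z$ with

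$$e_t(z_n(t))+N_{\lambda(t)}(z_n(t)-z_{n-1}(t))<\eta_n(t).$$

In particular $e_t(z_n(t))<\eta_n(t)$. Let

$$d_n=\max\big(\lambda^{-1/2}\|x_n-x_{n-1}\|,\ \lambda^{1/2}\|y_n-y_{n-1}\|\big).$$

By (7) we have $d_1\le\varepsilon^{1/2}+3\eta_1^{1/2}$, and $d_n\le\eta_{n-1}^{1/2}+3\eta_n^{1/2}$ for $n\ge2$. So $(z_n)$ converges locally uniformly on $T_0$ to a continuous map $(\bar x,\bar y)$, and

$$\sum_{n\ge1}d_n\le\varepsilon^{1/2}+4\sum_{n\ge1}\eta_n^{1/2}=(\alpha\beta)^{1/2}.$$

It follows that

$$\|\bar x-x\|\le(\lambda\alpha\beta)^{1/2}=\alpha,\qquad\|\bar y-y\|\le(\alpha\beta/\lambda)^{1/2}=\beta .$$

Since each $e_t$ is lower semi-continuous, $e_t(\bar x(t),\bar y(t))=0$.

Outside $T_0$ we have $y(t)\in\partial f_t(x(t))$, and we put $(\bar x,\bar y)=(x,y)$. The two estimates now hold on all of $T$. As $\alpha$ and $\beta$ are continuous and vanish outside $T_0$, the estimates also give continuity at the points outside $T_0$.

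### 3. Consequences.

Recall that a non-empty metrizable space $M$ is an *absolute retract* if and only if every continuous map from a closed subset of a metrizable space $T$ into $M$ extends continuously to $T$. Such a space is contractible and locally contractible. We shall use two results of J. Dugundji [9]: non-empty convex subsets of normed spaces are absolute retracts, and the unit sphere of an infinite-dimensional normed space is contractible. Throughout this section $X$ is an arbitrary Banach space.

COROLLARY 1. *For every $f\in\Gamma(X)$, the graph $G(f)$ is an absolute retract. In particular it is a retract of $X\times X^*$.*

PROOF. Let $A$ be closed in $T$, and let $g:A\to G(f)$ be continuous. The map $a\mapsto(g(a),q(g(a)))$ takes its values in the convex set $\operatorname{epi}(e+q)$. Extend it to a continuous map $(z,r)$ of $T$ into this set. Then $\varepsilon=r-q(z)$ is continuous, vanishes on $A$, and satisfies $e(z)\le\varepsilon$. Theorem 1 with $\alpha=\beta=2\varepsilon^{1/2}$ gives a continuous map of $T$ into $G(f)$ which agrees with $g$ on $A$.

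COROLLARY 2. *Let $f\in\Gamma(X)$, and let $D$ be the closure of $\operatorname{dom}f^*$. There is a continuous map $(\bar x,\bar y):D\times\,]0,1]\to G(f)$ with*

$$\|\bar y(y,s)-y\|\le s .$$

*The same holds for the closure of $\operatorname{dom}f$, with the roles of the two components exchanged. The range and the domain of $\partial f$ are absolute retracts.*

PROOF. We first find a continuous map $(y',r):D\times\,]0,1]\to\operatorname{epi}f^*$ with $\|y'(y,s)-y\|<s/2$. Constant maps do this locally, and a partition of unity combines them. Fix $x_0\in\operatorname{dom}f$, and apply Theorem 1 to $(x_0,y')$ with

$$\varepsilon=f(x_0)+r-\langle x_0,y'\rangle,\qquad\beta=s/2,\qquad\alpha=(\varepsilon+1)/\beta .$$

This proves the first assertion.

Now let $g$ map a non-empty closed set $A\subseteq T$ continuously into the range of $\partial f$. Extend it to a continuous map $\tilde g:T\to D$. For $t\notin A$, replace $\tilde g(t)$ by $\bar y\big(\tilde g(t),\min(1,\operatorname{dist}(t,A))\big)$. The result is a continuous extension of $g$ with values in the range. The arguments for the domain are symmetric.

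The next corollary is a continuous form of the Bishop–Phelps theorem. Let $\mathcal C$ be the space of non-empty bounded closed convex subsets of $X$, with the Hausdorff metric. By a *support functional* of $C\in\mathcal C$ we mean an element of $X^*$ which attains its supremum on $C$.

COROLLARY 3. *There is a continuous map $(\bar x,\bar y):\mathcal C\times X^*\times\,]0,1]\to X\times X^*$ such that $\bar y(C,y,s)$ attains its supremum on $C$ at $\bar x(C,y,s)$, and $\|\bar y(C,y,s)-y\|\le s$.*

*For each $C\in\mathcal C$, the set $\Sigma$ of support functionals of norm one is homotopy equivalent to the unit sphere of $X^*$. Thus $\Sigma$ is pathwise connected if $\dim X\ge2$, and contractible if $\dim X=\infty$.*

PROOF. The conjugate of the indicator function of $C$ is the support function $\sigma_C$, and $\sigma_C(y)$ is continuous in $(C,y)$. Hence the indicator functions form a continuous family. Michael's theorem gives a continuous choice $x(C)\in C$. Apply Theorem 1 to $(x(C),y)$ with

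$$\varepsilon=\sigma_C(y)-\langle x(C),y\rangle,\qquad\beta=s,\qquad\alpha=(\varepsilon+1)/s .$$

For fixed $C$ and $\|y\|=1$, put $h_0(y)=y$, and let $h_s(y)$ be the normalization of $\bar y(C,y,s)$ for $0<s\le\frac12$. This homotopy carries the sphere into $\Sigma$ for every $s>0$. So $h_{1/2}$ is a homotopy inverse of the inclusion of $\Sigma$ in the sphere.

F. F. Bonsall, B. E. Cain and H. Schneider [3] proved that, for $\dim X\ge2$, the set

$$\Pi=\{(x,y)\mid\|x\|=\|y\|=\langle x,y\rangle=1\}$$

is connected in the product of the norm topology and the weak* topology. They deduced that spatial numerical ranges, which are continuous images of $\Pi$, are connected. Both statements can now be strengthened.

COROLLARY 4. *In the product of the norm topologies, $\Pi$ is pathwise connected if $\dim X\ge2$, and contractible if $\dim X=\infty$.*

PROOF. Take $f=\frac12\|\cdot\|^2$. Then $G(f)$ consists of the non-negative multiples of the points of $\Pi$. By Corollary 2 there is a continuous map $g$ from the unit sphere of $X$ into $G(f)$ such that the first component of $g(x)$ is within $\frac1{10}$ of $x$. For $z=(x,y)\in\Pi$ and $0\le s\le1$, put

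$$z_s=(1-s)z+s\,g(x),\qquad\varepsilon=s(1-s)\,q(g(x)-z).$$

Then $\|z_s\|\ge\frac9{10}$, and (4) gives

$$e(z_s)\le\varepsilon\le\tfrac14\cdot\tfrac1{10}\cdot\tfrac{21}{10}<\tfrac1{16}.$$

Apply Theorem 1 on $\Pi\times[0,1]$ with $\alpha=\beta=2\varepsilon^{1/2}<\frac12$. We get a homotopy in $G(f)\setminus\{0\}$ from $z$ to $g(x)$. After normalization, it joins the identity of $\Pi$ to a map which factors through the unit sphere of $X$. Both assertions follow.

Continuity also makes Brouwer's fixed point theorem available. In this way finitely many side conditions can be preserved exactly. We write "ri" for the relative interior.

COROLLARY 5. *Let $f\in\Gamma(X)$, and let $\pi:X^*\to\mathbb R^n$ be linear and norm continuous. Suppose that $y_0\in\partial_\varepsilon f(x_0)$, where $\varepsilon>0$, and that $\pi y_0\in\operatorname{ri}\pi(\operatorname{dom}f^*)$. Then for each $\delta>0$ there is a point $\bar y$ in the range of $\partial f$ with*

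$$\pi\bar y=\pi y_0,\qquad\|\bar y-y_0\|\le\delta,\qquad\bar y\in\partial_{5\varepsilon}f(x_0).$$

*In particular, for $C\in\mathcal C$, every closed affine subspace of finite codimension in $X^*$ contains a dense set of support functionals of $C$.*

PROOF. Let $L$ be the linear span of $\pi(\operatorname{dom}f^*)-\pi y_0$. Choose a simplex in $\pi(\operatorname{dom}f^*)$ which is a neighbourhood of $\pi y_0$ in $\pi y_0+L$, and lift its vertices to $\operatorname{dom}f^*$. This gives a closed ball $B\subseteq L$ with centre $0$ and radius $\rho>0$, and an affine map $\gamma:B\to\operatorname{dom}f^*$, such that

$$\pi\gamma(s)=\pi y_0+s$$

and $e(x_0,\gamma(s))$ is bounded on $B$. Put $y(s)=(1-\theta)y_0+\theta\gamma(s)$. Since $e(x_0,\cdot)$ is convex, we may fix $\theta\in\,]0,1[$ so small that

$$e(x_0,y(s))\le2\varepsilon,\qquad\|y(s)-y_0\|\le\delta/2\qquad(s\in B).$$

Choose $\beta\in\,]0,\delta/2]$ with $\|\pi\|\beta\le\theta\rho$, and let $\alpha=3\varepsilon/\beta$. Theorem 1, applied to $(x_0,y(s))$, gives a continuous map $(\bar x,\bar y):B\to G(f)$. The map

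$$s\mapsto\theta^{-1}\pi\big(y(s)-\bar y(s)\big)=s-\theta^{-1}\big(\pi\bar y(s)-\pi y_0\big)$$

has values in $L$, because $\bar y(s)\in\operatorname{dom}f^*$, and these values have norm at most $\rho$. By Brouwer's theorem it has a fixed point. At this point $\pi\bar y=\pi y_0$ and $\|\bar y-y_0\|\le\delta$. Moreover,

$$e(x_0,\bar y)+e(\bar x,y)=e(x_0,y)+e(\bar x,\bar y)+\langle x_0-\bar x,y-\bar y\rangle\le2\varepsilon+\alpha\beta=5\varepsilon ,$$

so that $\bar y\in\partial_{5\varepsilon}f(x_0)$.

For the last assertion, let $f$ be the indicator function of $C$. Then $\operatorname{dom}f^*=X^*$, and every $y_0$ satisfies the hypotheses for some $x_0$ and $\varepsilon$.

We return to the supremum of two functions. Given a subspace $Y$ of $X^*$, let $S_\varepsilon f(x_0)$ consist of those points of $Y\cap\partial_\varepsilon f(x_0)$ which are exact subgradients of $f$ at some point of $X$.

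COROLLARY 6. *Let $Y$ be a closed subspace of finite codimension in $X^*$ which separates the points of $X$, and let $\pi:X^*\to X^*/Y$ be the quotient map. Let $f_1,f_2\in\Gamma(X)$ be $\sigma(X,Y)$-lower semi-continuous, with $f_1(x_0)=f_2(x_0)<+\infty$, and suppose that*

$$0\in\operatorname{ri}\pi(\operatorname{dom}f_i^*),\qquad i=1,2.\tag{9}$$

*Then, with the closure taken in $\sigma(Y,X)$,*

$$Y\cap\partial(\sup(f_1,f_2))(x_0)=\bigcap_{\varepsilon>0}\operatorname{clconv}\big(S_\varepsilon f_1(x_0)\cup S_\varepsilon f_2(x_0)\big).$$

PROOF. By Corollary 5,

$$S_\varepsilon f_i(x_0)\subseteq Y\cap\partial_\varepsilon f_i(x_0)\subseteq\operatorname{cl}S_{5\varepsilon}f_i(x_0).$$

The assertion now follows from (1).

Condition (9) holds when $f_i$ is coercive, that is, when $f_i\ge a\|\cdot\|-b$ for some $a>0$ and $b\in\mathbb R$. In that case $\operatorname{dom}f_i^*$ contains a ball about $0$.

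### 4. The graph in Asplund spaces.

A Banach space $X$ is an *Asplund space* if each of its separable subspaces has a separable dual. We need two standard properties of such a space, cf. [10]: $X^*$ has the same density character as $X$, and bounded sequences in $X^*$ have weak* convergent subsequences.

We also need H. Toruńczyk's characterization of Hilbert spaces [21], in the form given in [1]. Let $\kappa$ be an infinite cardinal, and let $M$ be a completely metrizable absolute retract of density at most $\kappa$. Then $M$ is homeomorphic to $\ell^2(\kappa)$ provided that the following two conditions hold for every open cover $\mathcal U$ of $M$.

(T1) For every finite-dimensional cube $Q$ and all continuous maps $u_i:Q\to M$, $i<\kappa$, there are continuous maps $v_i:Q\to M$, $\mathcal U$-close to $u_i$, whose images form a discrete family.

(T2) There are continuous maps $v_n:M\to M$, $n\in\mathbb N$, $\mathcal U$-close to the identity, whose images form a locally finite family.

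Here two maps are *$\mathcal U$-close* if their values at each point lie in a common member of $\mathcal U$. A family of sets is *discrete* if each point has a neighbourhood meeting at most one of them.

Fix $f\in\Gamma(X)$, and write $G=G(f)$ and $N=N_1$. On the ball of radius $R$ in $Z$, the function $N$ has Lipschitz constant at most $4R$. Consequently

$$|N(z)-N(z')|<\tfrac19\quad\text{if }\ \|z\|,\|z'\|\le13,\ \ \|z-z'\|\le\tfrac1{500}.\tag{10}$$

The following lemma allows us to move along $G$ in a prescribed direction. It holds in any Banach space.

LEMMA 2. *Let $T$ be metrizable, and let $u:T\to G$, $\delta:T\to\,]0,+\infty[$ and $c:T\to Z$ be continuous, with $\|c\|\le2$. Then there is a continuous map $v:T\to G$ such that $d=(v-u)/\delta$ satisfies*

$$\|d\|\le10,\qquad N(d-c)\le\tfrac18 .$$

PROOF. Let $\theta=10^{-3}$. Apply Lemma 1 to $z=u+\delta c$ with $\lambda=1$ and $\eta=\theta^2\delta^2$, and write the resulting map as $w=z+\delta\,(a,b)$. Then $N(a,b)<\theta^2$ and $e(w)<\theta^2\delta^2$. Since $e(u)=0$, (5) gives

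$$-\theta^2\le q((a,b)+c)\le\theta^2-\tfrac12\|a\|^2-\tfrac12\|b\|^2+2\|a\|+2\|b\|+4 .$$

Thus $(\|a\|-2)^2+(\|b\|-2)^2\le16+4\theta^2$, and so $\|(a,b)\|\le7$.

Theorem 1, applied to $w$ with $\varepsilon=\theta^2\delta^2$ and $\alpha=\beta=2\theta\delta$, gives a continuous map $v:T\to G$ with $\|v-w\|\le2\theta\delta$. Then $d-c$ is within $\frac1{500}$ of $(a,b)$. Hence $\|d\|\le10$, and (10) gives $N(d-c)\le\theta^2+\frac19\le\frac18$.

THEOREM 2. *If $X$ is an Asplund space and $f\in\Gamma(X)$, then $G(f)$ is homeomorphic to $X$.*

PROOF. In finite dimension this is Minty's theorem. So let $X$ be infinite-dimensional, with density character $\kappa$. It suffices to prove that $G$ is homeomorphic to $\ell^2(\kappa)$ for every $f$, since $G(0)=X\times\{0\}$.

The set $G$ is closed in $Z$, it has density at most $\kappa$, and it is an absolute retract by Corollary 1. It remains to verify (T1) and (T2). Let $\mathcal U$ be an open cover of $G$, and put

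$$\rho(g)=\tfrac12\sup_{U\in\mathcal U}\min\big(1,\operatorname{dist}(g,G\setminus U)\big),\qquad g\in G.$$

This function is positive and has Lipschitz constant at most $1$. We shall always apply Lemma 2 with $\delta=\rho(u)/10$. Then $\|v-u\|\le\rho(u)$, so that $v$ is $\mathcal U$-close to $u$ and

$$\delta\ge\rho(v)/20.\tag{11}$$

*Verification of* (T1). Fewer than $\kappa$ vectors cannot span a dense subspace of $X$. By Riesz's lemma and the Hahn–Banach theorem we may therefore choose, inductively, pairs of unit vectors $c_j=(h_j,k_j)\in Z$, $j<\kappa$, with

$$\langle h_j,k_j\rangle\ge\tfrac78,\qquad\langle h_l,k_j\rangle=0\quad(l<j).$$

Then $q(c_j-c_l)\ge\frac74-1=\frac34$ for $j\ne l$. The inequality $\frac12\|a\|^2+\frac12\|b\|^2\ge-\langle a,b\rangle$, applied to the two mixed pairs of components, shows that $N(z)+N(z')\ge q(z-z')$ for all $z,z'\in Z$. Hence

$$N(s-c_j)+N(s-c_l)\ge\tfrac34\qquad(s\in Z,\ j\ne l).\tag{12}$$

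We construct the maps $v_i$ by transfinite induction. Suppose that $v_m$ has been defined for all $m<i$, and let $K$ be the union of the images of these maps. Put $\delta=\rho(u_i)/10$. Let $S$ be the set of those points

$$(p-u_i(t))/\delta(t),\qquad p\in K,\ t\in Q,$$

which have norm at most $11$. It is a union of fewer than $\kappa$ compact sets. So it can be covered by fewer than $\kappa$ sets of diameter at most $\frac1{500}$.

We claim that some $j$ satisfies $N(s-c_j)>\frac14$ for all $s\in S$. Otherwise choose, for every $j$, a point $s_j\in S$ with $N(s_j-c_j)\le\frac14$. For two distinct indices $j,l$ we have $\|s_j-s_l\|\le\frac1{500}$. Then (10) gives

$$N(s_j-c_j)+N(s_j-c_l)\le\tfrac14+\tfrac14+\tfrac19,$$

contrary to (12).

With such a $j$, let $v_i$ be given by Lemma 2 for $u=u_i$ and $c=c_j$. Suppose that $\|p-v_i(t)\|\le\delta(t)/500$ for some $p\in K$ and $t\in Q$. Then $s=(p-u_i(t))/\delta(t)$ is within $\frac1{500}$ of $d(t)$. So $s\in S$ and $N(s-c_j)\le\frac18+\frac19<\frac14$, which is impossible. By (11), it follows that

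$$\|g-p\|\ge10^{-4}\rho(g)\qquad(g\in v_i(Q),\ p\in v_m(Q),\ m<i).$$

As $\rho$ is positive and continuous, the images form a discrete family.

*Verification of* (T2). For $z=(x,y)$ and $z'=(x',y')$, put

$$[z,z']=\langle x,y'\rangle+\langle x',y\rangle ,$$

so that $q(z+z')=q(z)+q(z')+[z,z']$.

Since $X$ has an infinite-dimensional subspace with separable dual, it contains a weakly null sequence of unit vectors $h_n$. Choose norming functionals for them, pass to a weak* convergent subsequence, and subtract its limit. After discarding finitely many terms, we obtain a new sequence $c_n=(h_n,k_n)$ with

$$\|c_n\|\le2,\qquad q(c_n)\ge\tfrac12,\qquad[z,c_n]\to0\quad\text{for each }z\in Z.$$

By successive changes of sign we arrange that $[c_n,c_{n+1}]\ge0$. Let $c(\sigma)$, $\sigma\ge1$, be the piecewise affine path with $c(n)=c_n$. Then $\|c(\sigma)\|\le2$ and $q(c(\sigma))\ge\frac14$. The functions

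$$\omega_\tau(z)=\sup_{\sigma\ge\tau}|[z,c(\sigma)]|$$

have Lipschitz constant at most $4$, and they decrease pointwise to $0$ as $\tau\to\infty$. Hence each point of $G$ has a neighbourhood on which

$$\omega_\tau<\rho/320\quad\text{for all sufficiently large }\tau.\tag{13}$$

Combining such values of $\tau$ by a partition of unity, we get a continuous function $\tau:G\to[1,+\infty[$ with $\omega_{\tau(g)}(g)\le\delta(g)/16$, where $\delta=\rho/10$.

Let $v_n$ be given by Lemma 2, with $u$ the identity of $G$ and $c=c(\tau(g)+n)$. By (5) we have $q(d)\ge0$. Also $q(d-c)\le N(d-c)\le\frac18$. Therefore

$$[d,c]=q(d)+q(c)-q(d-c)\ge\tfrac18 .$$

Using (11), we obtain

$$\omega_n(v_n(g))\ge[g,c]+\delta(g)[d,c]\ge\delta(g)/16\ge\rho(v_n(g))/320 .$$

Thus a neighbourhood on which (13) holds meets only finitely many of the sets $v_n(G)$. This proves (T2), and with it the theorem.

### 5. Remarks.

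The condition $\varepsilon<\alpha\beta$ in Theorem 1 cannot be weakened to $c\varepsilon<\alpha\beta$ with $c<1$, even when $T$ is a single point. For the indicator function of $[0,+\infty[$ on $\mathbb R$ we have $e(1,-1)=1$, and the distance from $(1,-1)$ to the graph is $1$.

The retraction in Corollary 1 cannot in general be uniformly continuous. Let $X$ be reflexive and not isomorphic to a Hilbert space. By [14] it has an uncomplemented closed subspace $M$. If $f$ is the indicator function of $M$, then $G(f)=M\times M^\perp$. A uniformly continuous retraction of $Z$ onto $G(f)$ would yield one of $X$ onto $M$. As $M$ is reflexive, a theorem of J. Lindenstrauss [13] would then give a bounded linear projection onto $M$.

If $X$ is not an Asplund space, it has a separable closed subspace $X_0$ with non-separable dual. For the indicator function of $\{0\}$ on $X_0$, the graph is $\{0\}\times X_0^*$, which is not homeomorphic to $X_0$. So the conclusion of Theorem 2 holds in all closed subspaces of $X$ if and only if $X$ is an Asplund space.

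Condition (9) cannot be omitted from Corollary 6. Let $X=\ell^1\times c_0$. Let $Y$ be the hyperplane of those $(\xi,\mu)\in\ell^\infty\times\ell^1$ for which $\xi$ tends to $0$ along a fixed free ultrafilter. For $x=(a,b)\in X$, put

$$p_j(x)=\sup_n\,(a_1+\dots+a_n+4^jb_n),\qquad f(x)=\sum_{j\ge1}2^{-j}\max(-j,p_j(x)).$$

Then $f$ is convex and $\sigma(X,Y)$-lower semi-continuous, $f(0)=0$, and $p_j(x)\ge-\|a\|$. Suppose that $(\xi,\mu)\in\partial f(x)$. With $\mathbf e_n$ denoting the unit vectors, let

$$d=\big(\mathbf e_n,\ 4^{-j}(\mathbf e_1+\dots+\mathbf e_n)\big),\qquad j\ge\|a\|+1 .$$

Passing from $x$ to $x-d$ increases no $p_i$, and it lowers $p_j$ by at least $1$. Hence $f(x-d)\le f(x)-2^{-j}$, and the subgradient inequality gives $\xi_n\ge2^{-j}-4^{-j}\|\mu\|$ for all $n$. For large $j$ this bound is positive. So $f$ has no exact subgradient in $Y$ at any point. Now take $f_1=f$ and $f_2(x)=f(-x)$, as in the one-dimensional example of [4], and let $x_0=0$. The right side of the formula in Corollary 6 is empty, whereas the left side contains $0$.

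Finally, let $G\subseteq Z$ be a maximal monotone set which is *quasidense* in the sense of [19], that is, $\inf_{w\in G}N_1(w-z)=0$ for every $z\in Z$. Put $e(z)=-\inf_{w\in G}q(z-w)$. Then $e\ge0$, the zero set of $e$ is $G$, and $e+q$ is convex and lower semi-continuous. The function $w\mapsto e(w)+N_1(w-z)$ is therefore convex with infimum $0$, which is all that Lemma 1 requires for a constant family and $\lambda=1$. Hence Theorem 1 with $\alpha=\beta$, Corollary 1 and Theorem 2 hold for $G$, with the same proofs. Corollary 1 does not extend to all maximal monotone sets, since W. Yang [23] has constructed such sets with disconnected domain.

#### REFERENCES

1. T. Banakh and I. Zarichnyy, *Topological groups and convex sets homeomorphic to non-separable Hilbert spaces*, Cent. Eur. J. Math. 6 (2008), 77–86.
2. E. Bishop and R. R. Phelps, *The support functionals of a convex set*, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., Providence, 1963, 27–35.
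3. F. F. Bonsall, B. E. Cain and H. Schneider, *The numerical range of a continuous mapping of a normed space*, Aequationes Math. 2 (1969), 86–93.
4. A. Brøndsted, *On the subdifferential of the supremum of two convex functions*, Math. Scand. 31 (1972), 225–230.
5. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. 16 (1965), 605–611.
6. S. Caro and A. Hantoute, *Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions*, arXiv:2602.12821 (2026).
7. C. A. De Bernardi, *Higher connectedness properties of support points and functionals of convex sets*, Canad. J. Math. 65 (2013), 1236–1254.
8. C. A. De Bernardi and L. Veselý, *On support points and support functionals of convex sets*, Israel J. Math. 171 (2009), 15–27.
9. J. Dugundji, *An extension of Tietze's theorem*, Pacific J. Math. 1 (1951), 353–367.
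10. M. Fabian, *Gâteaux differentiability of convex functions and topology*, Wiley, New York, 1997.
11. P. G. Georgiev, *Parametric Borwein–Preiss variational principle and applications*, Proc. Amer. Math. Soc. 133 (2005), 3211–3225.
12. A. Hantoute, M. A. López and C. Zălinescu, *Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions*, SIAM J. Optim. 19 (2008), 863–882.
13. J. Lindenstrauss, *On nonlinear projections in Banach spaces*, Michigan Math. J. 11 (1964), 263–287.
14. J. Lindenstrauss and L. Tzafriri, *On the complemented subspaces problem*, Israel J. Math. 9 (1971), 263–269.
15. M. Marques Alves and B. F. Svaiter, *Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces*, J. Convex Anal. 15 (2008), 693–706.
16. M. Martín, *A Banach space whose set of norm-attaining functionals is algebraically trivial*, J. Funct. Anal. 288 (2025).
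17. E. Michael, *Continuous selections I*, Ann. of Math. 63 (1956), 361–382.
18. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.
19. S. Simons, *"Densities" and maximal monotonicity*, J. Convex Anal. 23 (2016), 1017–1050.
20. L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim. 35 (1997), 1434–1444.
21. H. Toruńczyk, *Characterizing Hilbert space topology*, Fund. Math. 111 (1981), 247–262; correction, ibid. 125 (1985), 89–93.
22. L. Veselý, *A parametric smooth variational principle and support properties of convex sets and functions*, J. Math. Anal. Appl. 350 (2009), 550–561.
23. W. Yang, *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487 (2026).
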